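\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\capa}{{\sf Cap}}
\newcommand{\gap}{{\rm Gap}}
\newcommand{\lin}{{\rm lin}}
\newcommand{\dis}{{\rm dis}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\D}{{\sf D}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Gap to Capacity of Locally Recoverable Codes\\ with Multiple Local Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an $(r,\rho)$ locally recoverable code, each coordinate lies in a repair group of at most $r+\rho-1$ coordinates that corrects $\rho-1$ erasures. Mazumdar found the capacity of these codes on the binary erasure channel for $\rho=2$. For $\rho\ge3$, his bounds on the gap to Shannon capacity differ by a factor exponential in $r$. We show that on a binary-input symmetric channel of $\chi^2$-capacity $\eta\in(0,1)$, the gap is $\eta^{r/2+o(r)}$ for $3\le\rho=o(r)$. This holds for all codes if $\eta\le1/4$, and for every $\eta$ if the codes are linear or have disjoint repair groups. For unrestricted codes with $\eta>1/4$ and fixed $\rho\ge3$, we improve the earlier converse exponentially but do not determine the exponent. We also find exact capacities: on the binary symmetric channel for $\rho=3$ at Hamming lengths, for linear codes and for disjoint groups; and on erasure channels, for all codes, when an MDS local code exists or the code is binary with $r=5$ and $\rho\in\{3,4\}$.
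\end{abstract}

\section{Introduction}

Locally recoverable codes (LRCs) allow a lost symbol to be rebuilt from a few others \cite{GHSY,PD}. We study the version of Prakash et al.\ \cite{PKLK}, in which local repair survives several losses. Throughout, $\Delta=r+\rho-1$, and a code with one word has infinite distance.

\begin{definition}
A code $\mathcal C$ of length $n$ is an \emph{$(r,\rho)$ LRC} if each $i\in[n]$ has a \emph{repair group} $R_i\ni i$ with $|R_i|\le\Delta$ such that the restriction of $\mathcal C$ to $R_i$ has distance at least $\rho$. The \emph{overlap} is at most $\Lambda$ if each coordinate lies in at most $\Lambda$ distinct groups. The groups are \emph{disjoint} if $\Lambda=1$.
\end{definition}

Most bounds on LRCs concern minimum distance; see \cite{CM,TBF} and, recently, \cite{LWX}. Random noise was considered in \cite{MCW}, and for majority-logic decoding in \cite{LSW}. The closest work is that of Mazumdar \cite{M}; we refer to its revised version, which treats general $\rho$. Let $\capa(W,r,\rho)$ be the supremum of rates at which $(r,\rho)$ LRCs communicate reliably over a channel $W$, and put
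\[
\gap(W,r,\rho)=\capa(W)-\capa(W,r,\rho).
\]
We write $\gap^\lin$ and $\gap^\dis$ when only linear codes, or only disjoint groups, are allowed. For the binary erasure channel BEC($p$) and $\rho=2$, the gap is $(1-p)^{r+1}/(r+1)$, and linear codes with disjoint groups attain it \cite{M}. For fixed $\rho\ge3$, the converse of \cite{M} is of order $\capa(W)^{r+o(r)}$, exponentially smaller than the gap of the constructions given there.

The parameter that governs our results is the $\chi^2$-capacity $\eta$ of a binary-input memoryless symmetric (BMS) channel. It equals $1-p$ for BEC($p$) and $(1-2p)^2$ for the binary symmetric channel BSC($p$), and always $\capa(W)\le\eta$. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\caption{Gaps to capacity. Here $\lambda=\log_2(1/\eta)$, $\eps=1-p$, and $\Gamma_\Delta$ is defined in \eqref{Gamma}.}\label{tab}
\begin{tabular}{|l|l|l|l|c|}
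\hline
Channel & Parameters & Codes & Gap & Thm.\\ \hline\hline
BMS, $0<\eta\le\frac14$ & $3\le\rho=o(r)$ & all & $\eta^{r/2+o(r)}$ & \ref{main}\\
BMS, $0<\eta<1$ & $3\le\rho=o(r)$ & linear, or $\Lambda=2^{o(r)}$ & $\eta^{r/2+o(r)}$ & \ref{main}\\
BMS, $\frac14<\eta<1$ & $3\le\rho=o(r)$ & all & $\ge\eta^{2r/(2+\lambda)+o(r)}$ & \ref{main}\\ \hline
BSC($p$) & $\rho=3$, $\Delta=2^m-1$ & linear, or disjoint & $\Gamma_\Delta(1-2p)$ & \ref{bsc}\\ \hline
$q$-ary erasure & MDS local code exists & all & $\frac1\Delta\E({\rm Bin}(\Delta,\eps)-r)_+$ & \ref{bec}\\
BEC($p$) & $r=5$, $\rho\in\{3,4\}$ & all & explicit polynomials & \ref{bec}\\ \hline
\end{tabular}
\end{table}

In the cases of the first two rows, a gap of $\delta\to0$ requires locality $(2+o(1))\log(1/\delta)/\log(1/\eta)$. On the BEC this is twice the locality needed for $\rho=2$. So the second local erasure doubles the locality, and $o(r)$ further ones cost nothing to first order.

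Our upper bounds on the gap come from the concatenated codes of \cite{M}; the converses are the new part. For $\rho\ge3$ a converse cannot assume linearity or disjoint groups, because each restriction can strictly lower the capacity (Proposition~\ref{sep}). We start from the fact, in the style of Delsarte \cite{Del}, that a function supported on a code of distance three has mean Fourier degree half the length. This bounds a $\chi^2$-divergence. Related quadratic extremal problems are solved in \cite{CZ}, and smoothing of codes by noise is studied in \cite{PB}. Capacity, however, depends on the Kullback--Leibler divergence, which can be far smaller when the output density has tall peaks. To control the peaks, we show that in a shortest counterexample a typical repair group contains few highly redundant coordinates.

We borrow several other ideas: shortening \cite{CM}, random ordering of coordinates \cite{TBF}, area theorems \cite{AKB,MMRU}, inversion of the noise operator as in population recovery \cite{DST}, and a channel comparison from \cite{RP}.

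Section~\ref{tools} collects the tools. Sections~\ref{sbec} and~\ref{sbsc} treat erasure channels and the BSC. Section~\ref{sall} proves the main theorem.

\section{Some Information Theoretic and Fourier Tools}\label{tools}

Logarithms are binary unless stated otherwise. Let $W$ be a BMS channel, $Q$ its output law under a uniform input, and
\[
\Theta(y)=\frac{W(y|0)-W(y|1)}{W(y|0)+W(y|1)},\qquad \eta=\E_Q\Theta^2 .
\]
For an input $X\in\{0,1\}^n$ with output $Y$, put $\D_W(X)=D(P_Y\|Q^n)$. Then $I(X;Y)=n\capa(W)-\D_W(X)$. We use two standard consequences.

First, suppose $\D_W(X)\ge\gamma n$ whenever $X$ is uniform on a code of a given class. By Fano's inequality, the gap of that class is at least $\gamma$.

Second, suppose $X$ is supported on an $(r,\rho)$ LRC of length $\ell$. Concatenation with a random outer code achieves rate $I(X;Y)/\ell$, as in \cite{M}, so
\begin{equation}\label{ach}
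\gap(W,r,\rho)\le \D_W(X)/\ell .
\end{equation}
If the inner code is a single repair group, the groups are disjoint. If $X$ is uniform on a linear code, the outer code can be linear: use a random affine encoder and remove its shift by the symmetry of $W$.

We will often need
\[
\varphi(x)=\tfrac12\big[(1+x)\ln(1+x)+(1-x)\ln(1-x)\big]=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.
\]
The next lemma is a case of the less-noisy comparison of Roozbehani and Polyanskiy \cite{RP}.

\begin{lemma}\label{comp}
If $V$ is the BSC with $1-2p=\sqrt\eta$, then $\D_W(X)\ge\D_V(X)$ for every $X$.
\end{lemma}
\begin{proof}
A single input with $\E(-1)^X=m$ has output density $1+m\Theta$ relative to $Q$. Its divergence in nats is $\E_Q\varphi(m\Theta)\ge\varphi(m\sqrt\eta)$, since $\E\Theta^{2k}\ge\eta^k$. Replace $W$ by $V$ one coordinate at a time, using the chain rule and this inequality conditionally on the other outputs.
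\end{proof}

On the cube, densities, norms and inner products refer to the uniform measure. We write $\chi_S$ for the characters and $\sigma_i$ for the operator flipping coordinate $i$. The noise operator $T=T_\theta$ is given by $T\chi_S=\theta^{|S|}\chi_S$. If $X$ has density $g$, the output of the BSC with $1-2p=\theta$ has density $Tg$.

\begin{lemma}\label{four}
Let $C\subseteq\{0,1\}^\ell$ have distance at least $3$, and let $\psi$ be a real function supported on $C$. Put $M=\ell+1$ and $\tau=\theta^{M/2}$, where $0<\theta<1$. Then $(\E\psi)^2\le\|\psi\|_2^2/M$, and
\begin{itemize}
\item[(a)] $\ip{\psi}{T\psi}\ge\tau\|\psi\|_2^2+(1-\tau)(\E\psi)^2$;
\item[(b)] $\ip{\psi}{(1-\sigma_i)T\psi}\ge\tau\|\psi\|_2^2$ for each $i$;
\item[(c)] $T-\tau$ has nonnegative entries, and $(T-\tau)1_C\le(1-\tau)/M$ everywhere.
\end{itemize}
\end{lemma}
\begin{proof}
Let $B=(1+\sum_j\sigma_j)/M$. Unit balls around codewords are disjoint, so $B1_C\le1/M$. Thus $\E1_C\le1/M$, and Cauchy--Schwarz gives the first claim.

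Normalize $\|\psi\|_2=1$ and draw $S$ with probability $\hat\psi(S)^2$. Since $\ip{\psi}{\sigma_i\psi}=\ip{\psi}{\sigma_i\sigma_j\psi}=0$ for $i\ne j$, the events $j\in S$ are pairwise independent of probability $1/2$. Hence
\begin{equation}\label{mean}
\E[\,|S|\mid i\in S\,]=M/2 .
\end{equation}
The left side of (b) is $\E[\theta^{|S|}\mid i\in S]$, so (b) follows from Jensen's inequality. Also $\Pr(S=\emptyset)=(\E\psi)^2\le1/M$, so $\E[\,|S|\mid S\ne\emptyset]\le M/2$, and Jensen's inequality gives (a). For (c), write $\theta=e^{-2t}$. Comparing eigenvalues shows $T=\tau e^{MtB}$, and $B^k1_C\le1/M$ for all $k\ge1$.
\end{proof}

\section{LRC Capacity of Erasure Channels}\label{sbec}

In this section $\eps=1-p$, and rates over a $q$-ary alphabet are measured in $q$-ary symbols.

\begin{theorem}\label{bec}
The following hold with no restriction on linearity or overlap.
\begin{itemize}
\item[(a)] If a $q$-ary code of length $\Delta$, size $q^r$ and distance $\rho$ exists, the $q$-ary erasure channel has
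$\capa(W,r,\rho)=\frac1\Delta\E\min\{{\rm Bin}(\Delta,\eps),r\}$.
\item[(b)] On BEC($p$),
\[
\gap(W,5,3)=\eps^4-\eps^6+\tfrac37\eps^7,\qquad
\gap(W,5,4)=\tfrac74\eps^4-\tfrac72\eps^6+3\eps^7-\tfrac34\eps^8 .
\]
\end{itemize}
\end{theorem}

Part (a) covers every prime power $q\ge\Delta-1$, and for $q=\rho=2$ it is the formula of \cite{M}. The case $(5,3)$ is the running example of \cite{M}, where the lower bound on the gap was $\eps^5(3+8p+10p^2)/7$.

For $\rho=2$, linear codes with disjoint groups are optimal on the BEC. Neither property carries over to $\rho=3$.

\begin{proposition}\label{sep}
On BEC($p$) with $p<1$ close enough to $1$, we have $\gap(W,3,3)<\gap^\dis(W,3,3)$ and $\gap(W,13,3)<\gap^\lin(W,13,3)$.
\end{proposition}

\subsection{Exact Capacities: Proof of Theorem \ref{bec}}

Let $S_x$ contain each coordinate independently with probability $x$. Then $I(X;Y)=\E H(X_{S_\eps})$, and differentiating in $\eps$ gives the area theorem
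\begin{equation}\label{area}
I(X;Y)=\int_0^\eps\sum_i\E\, H(X_i\mid X_{S_x\setminus\{i\}})\,dx .
\end{equation}
Pad the local code on $R_i$ to length $\Delta$ with constant coordinates, and fix the transmitted word. Call a set of erasures among the other $\Delta-1$ positions \emph{bad} if the remaining positions do not determine $X_i$ within the local code. The $i$th summand of \eqref{area} is at most the probability of a bad set. Equality holds for the uniform distribution on a single MDS code or linear code. By concatenation, it therefore suffices to show that such a code has the most bad sets of each size.

For (a), bad sets have size at least $\rho-1$, and for an MDS code all these sets are bad. That code has $H(X_S)=\min\{|S|,r\}$, which gives the formula.

For (b), translate the transmitted word to zero. Let $\mathcal F$ consist of the supports, with $i$ deleted, of local words having a $1$ at $i$. A set is bad exactly when it contains a member of $\mathcal F$. Members have size at least $\rho-1$, and their symmetric differences have size at least $\rho$.

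Let $\rho=3$, so that there are six other positions. Suppose $\mathcal F$ has $a$ pairs and $b$ triples. The pairs are disjoint, so $a\le3$. Two triples share at most one point, so each point is in at most two of them, and $b\le4$. There are thus at most $3$ bad pairs and at most $4a+b\le16$ bad triples. The $[7,4,3]$ Hamming code attains both bounds, and all larger sets are bad for it.

Let $\rho=4$, with seven other positions, $a$ triples and $b$ quadruples. Two triples share at most one point, as do the complements of two quadruples. Counting pairs gives $a,b\le7$. A triple and a quadruple also share at most one point, so $b\ge1$ forces $3a+6\le21$. There are thus at most $7$ bad triples and at most $4a+b\le28$ bad quadruples. The $[8,4,4]$ code attains both bounds, and all larger sets are bad for it.

For these two codes, the erasure set fails to be bad with probability $4x^3-6x^5+3x^6$ and $7x^3-21x^5+21x^6-6x^7$ respectively. Integration gives (b). \qed

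\subsection{Overlap and Nonlinearity Help: Proof of Proposition \ref{sep}}

Here $\D_W(X)=\E[\,|S_\eps|-H(X_{S_\eps})]$, and we let $\eps\to0$.

A code of length $\ell\le5$ and distance $3$ has at most $\ell$ words, whereas $\ell$ pairwise independent fair bits need $\ell+1$ sample points. By compactness, $\sum_{|S|\le2}(|S|-H(X_S))$ is bounded away from zero over all distributions on such codes. Since $\D_W$ is superadditive over disjoint groups, $\gap^\dis(W,3,3)=\Omega(\eps^2)$.

Now store $k$ bits twice each, along with all their pairwise sums. The groups $(x_a,x_a,x_b,x_b,x_a+x_b)$ have distance $3$. The length is $2k+\binom k2$, and $\D_W=k\eps^2+O_k(\eps^3)$. As $k$ is arbitrary, \eqref{ach} gives $\gap(W,3,3)=o(\eps^2)$.

Next consider a linear local code $C$ of distance at least $3$, padded to length $15$. Its dual has at least $16$ words. By \eqref{mean} with $\psi=1_C$, the half of them that contain $i$ have mean weight $8$. So either one of these has weight at most $7$, or at least eight have weight $8$. In both cases $X_i$ is determined with probability at least $8x^7-O(x^8)$. By \eqref{area}, $\gap^\lin(W,13,3)\ge\eps^8-O(\eps^9)$.

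Finally, let $g$ be the uniform density on a perfect code of length $15$ that is not a coset of a linear code \cite{Vas}. Since $Bg=1$, the nonconstant Fourier coefficients of $g$ lie on sets of size $8$, and their squares sum to $\|g\|_2^2-1=15$. Some coefficient has $0<|\hat g(S)|<1$. Otherwise $16$ characters would be constant on the code, making it a coset. Now
\[
\D_W=\eps^8\sum_{|S|=8}\frac{\varphi(\hat g(S))}{\ln2}+O(\eps^9),
\]
and $\varphi(x)\le x^2\ln2$, strictly for $0<|x|<1$. So \eqref{ach} gives $\gap(W,13,3)\le c\eps^8+O(\eps^9)$ with $c<1$. \qed

\section{LRC Capacity of the Binary Symmetric Channel}\label{sbsc}

For $0<\theta<1$ and $\tau=\theta^{(\ell+1)/2}$, define
\begin{equation}\label{Gamma}
\Gamma_\ell(\theta)=\frac1{\ell+1}\int_0^\tau\log\frac{1+\ell x}{1-x}\,dx
=\frac{1+\ell\tau}{\ell(\ell+1)}\log(1+\ell\tau)+\frac{1-\tau}{\ell+1}\log(1-\tau).
\end{equation}

\begin{theorem}\label{bsc}
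Let $W$ be BSC($p$) with $0<p<1/2$, let $\theta=1-2p$, and let $\rho\ge3$.
\begin{itemize}
\item[(a)] $\gap^\lin(W,r,\rho)\ge\Gamma_\Delta(\theta)$.
\item[(b)] Codes of overlap at most $\Lambda$, linear or not, have gap at least $\Gamma_\Delta(\theta)/\Lambda$.
\item[(c)] For unrestricted codes, $\gap(W,r,\rho)\ge(1-o(1))\Gamma_\Delta(\theta)$ along any sequence of parameters with $\Delta\theta^{(\Delta+1)/2}\to\infty$.
\end{itemize}
In particular, for $\rho=3$ and $\Delta=2^m-1$ we have $\gap^\lin=\gap^\dis=\Gamma_\Delta(\theta)$.
\end{theorem}

The matching construction is the Hamming code example of \cite{M}. Its density satisfies $Tg=\tau g+1-\tau$, which gives $\D_W=\Delta\Gamma_\Delta(\theta)$. By (c), it is also asymptotically optimal among all codes when $p\le(1-\delta)\ln\Delta/\Delta$ for a fixed $\delta>0$.

In the two proofs below, $\Gamma$ and all divergences are in nats.

\subsection{Linear Codes and Low Noise: Proof of (a) and (c)}

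Write $\theta=e^{-2t}$, $M=\Delta+1$ and $\tau=e^{-Mt}$. The output density $f$ satisfies $\partial_tf=\sum_i(\sigma_i-1)f$ and tends to $1$ as $t\to\infty$. Therefore
\begin{equation}\label{gexit}
\D_W(X)=\int_t^\infty\sum_iD(f_{t'}\|\sigma_if_{t'})\,dt' .
\end{equation}
Fix $i$. By data processing we may restrict to $R_i$. We then pad the local code to a code $C$ of length $\Delta$, which leaves the divergence unchanged. Let $g$ be the input density on $C$ and $f=Tg$.

The function $(f-\sigma_if)\ln(f/\sigma_if)$ is nonnegative, is invariant under $\sigma_i$, and has mean $2D(f\|\sigma_if)$. The sets $C$ and $C+e_i$ are disjoint, so the log-sum inequality gives
\[
D(f\|\sigma_if)\ge(u-v)\ln(u/v),\qquad u=\ip{1_C}{f},\quad v=\ip{1_C}{\sigma_if}.
\]
Lemma~\ref{four}(c) gives $v=\ip{g}{\sigma_iT1_C}\le(1-\tau)/M$. Put $s=M\tau/(1-\tau)$.

For a linear code, $g=1_C/\E1_C$, and Lemma~\ref{four}(b) gives $u-v\ge\tau$. Each divergence in \eqref{gexit} is then at least $\tau\ln(1+s)$, evaluated at time $t'$. Substituting $x=e^{-Mt'}$ proves (a).

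For any code, $u\ge(1-p)^\Delta\ge\tau$. So the divergence is at least $\tau(1-1/s)\ln s$ when $s\ge1$, which is $(1-o(1))\tau\ln(1+s)$ as $s\to\infty$. The integrand in \eqref{Gamma} is increasing, so the range $x\le\sqrt{\tau/M}$ contributes at most a fraction $(M\tau)^{-1/2}$ of the integral. On the rest, $Mx/(1-x)\ge\sqrt{M\tau}\to\infty$. This proves (c). \qed

\subsection{Bounded Overlap: Proof of (b)}

The local distributions of a nonlinear code need not be uniform, so we need the following.

\begin{lemma}\label{block}
Every density $g$ supported on a code $C\subseteq\{0,1\}^\ell$ of distance at least $3$ satisfies $\E[Tg\ln Tg]\ge\ell\,\Gamma_\ell(\theta)$.
\end{lemma}
\begin{proof}
Take $M$ and $\tau$ as in Lemma~\ref{four}, and put $b=(1-\tau)/M$, $s=\tau/b$ and $\mu=\ln(1+s)$. Let $\psi$ minimize $\ip{\psi}{T\psi}-2(\tau+b)\E\psi$ among nonnegative functions supported on $C$. A minimizer exists because $T$ is positive definite. It satisfies $T\psi\ge\tau+b$ on $C$, with equality on its support $C'$. We will prove
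\begin{equation}\label{mgf}
M(\E e^{\mu\psi}-1)\le s .
\end{equation}
As $1+s/M=1/(1-\tau)$, the variational formula for divergence then gives
\[
\E[Tg\ln Tg]\ge\mu\ip{g}{T\psi}-\ln\E e^{\mu\psi}\ge(\tau+b)\mu+\ln(1-\tau)=\ell\,\Gamma_\ell(\theta).
\]

For a function $w$ on $C'$ write $\int w=M\E[1_{C'}w]$, so that $\int1=1-\delta$ with $0\le\delta\le1$. Let $P$ be the principal submatrix of $(T-\tau)/b$ on $C'$. By Lemma~\ref{four}, $P$ has nonnegative entries, $P1\le1$, and $\int wPw\ge(\int w)^2$ for all $w$.

On $C'$ we have $(s+P)\psi=s+1$. Hence $u=\psi-1$ satisfies $su=1-P\psi\le1$ and $(s+P)u=1-P1$. The function $1-P1$ takes values in $[0,1]$, and its integral is at most $(1-\delta)-(1-\delta)^2\le\delta$. Since $P$ is positive semidefinite,
\[
z:=s^2\!\int u^2\le\int(1-P1)^2\le\delta .
\]
Also $(1+s)\int\psi=\int\psi(s+P)\psi\ge s\int\psi^2+2\int\psi-1$, which rearranges to
\[
(1+s)\int u\le\delta-z/s .
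\]

Let $v=\mu/s\in(0,1)$. The function $(e^x-1-x)/x^2$ is increasing and $\mu u\le v$, so $e^{\mu u}\le1+\mu u+s^2u^2(e^v-1-v)$. It follows that
\[
M(\E e^{\mu\psi}-1)=(1+s)\int e^{\mu u}-(1-\delta)\le s-\delta s(1-v)+z\big[(1+s)(e^v-1-v)-v\big].
\]
As $0\le z\le\delta$, it remains to check that $(1+s)(e^v-1-v)\le v+s(1-v)$. Note that $e^v-1-v\le(e-2)v^2\le v$. If $s\ge1$, then $v\le\ln2$, so also $e^v-1-v\le1-v$, and the inequality follows. If $s\le1$, then $(1+s)v\le2\ln2$, so the left side is at most $2(e-2)(\ln2)\,v<v$. This proves \eqref{mgf}.
\end{proof}

With $\theta=e^{-2t}$ and $M=\ell+1$,
\[
\Gamma_\ell(\theta)=\int_t^\infty e^{-Mt'}\ln\Big(1+\frac M{e^{Mt'}-1}\Big)dt',
\]
which decreases in $\ell$. Each group $R$ thus has $\D_W(X_R)\ge|R|\Gamma_\Delta(\theta)$. Shearer's inequality gives $\sum_R\D_W(X_R)\le\Lambda\D_W(X)$, the sum being over distinct groups. These cover $[n]$, and (b) follows. \qed

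\section{General Binary-Input Symmetric Channels}\label{sall}

\begin{theorem}\label{main}
Fix a BMS channel $W$ with $0<\eta<1$, and put
\[
\lambda=\log\frac1\eta,\qquad\lambda^*=\max\Big\{\frac\lambda2,\ \frac{2\lambda}{2+\lambda}\Big\}<\lambda .
\]
Let $r\to\infty$ with $3\le\rho=o(r)$.
\begin{itemize}
\item[(a)] For unrestricted codes, $2^{-\lambda^*r-o(r)}\le\gap(W,r,\rho)\le\eta^{r/2+o(r)}$. In particular, if $\eta\le1/4$, then
\[
\gap(W,r,\rho)=\eta^{r/2+o(r)}.
\]
\item[(b)] For every $\eta$, the gap is $\eta^{r/2+o(r)}$ for linear codes, and also for codes of overlap $2^{o(r)}$.
\item[(c)] If $\rho=3$ and $\Delta=2^m-1$, or $\rho=4$ and $\Delta=2^m$, then $\gap^\lin$ and $\gap^\dis$ are within constant factors of $\eta^{\Delta/2}$. So is $\gap$ when $\eta<1/4$.
\end{itemize}
\end{theorem}

The converse for unrestricted codes rests on the next proposition. It allows groups of different sizes so that we can argue by induction.

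\begin{proposition}\label{key}
Let $0<\theta<1$, $0<\alpha\le1$ and $\beta=\theta^{2-\alpha}$, and assume $2^\alpha\beta<1$. There is $c=c(\theta,\alpha)>0$ with the following property. Let $X\in\{0,1\}^n$ be random, and suppose each $i$ lies in a set $R_i$ such that the support of $X_{R_i}$ has distance at least $3$. Then the output $Y$ of the BSC with $1-2p=\theta$ satisfies
\[
n-H(Y)\ge c\sum_{i=1}^n\beta^{|R_i|}.
\]
\end{proposition}

\subsection{Converse Bound: Proof of Proposition \ref{key}}

Fix $\kappa\in(\beta,2^{-\alpha})$ and an integer $k_0\ge1$ with $3\beta^{k_0}/(1-\beta/\kappa)\le1/2$. Put
\[
K=2^{1+\alpha k_0/2}+\sum_{k\ge0}\Big(2^{\alpha(k+1+k_0)+2}\kappa^k(k+1+k_0)\Big)^{1/2},\qquad c=\frac{\alpha\theta}{8K^2}.
\]
The series converges because $2^\alpha\kappa<1$, and $c\le1$.

The function $F(S)=|S|-H(Y_S)$ is nondecreasing and supermodular. Moreover $F([n])>0$, since $X$ is not uniform and $T$ is invertible. Let $w_i=\beta^{|R_i|}$ and $\Sigma=\sum_iw_i$. Take a counterexample with the least $n$, so that $F([n])<c\Sigma$.

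\paragraph{Step 1: shortening.} We claim that every $A\subseteq[n]$ satisfies
\begin{equation}\label{exp}
\sum_iw_i\,\beta^{-|R_i\cap A|}\le\Sigma+2|A|/c .
\end{equation}
This is clear if $A$ is empty. Otherwise, given any value of $X_A$, the vector $X_{A^c}$ satisfies the hypothesis with the sets $R_i\setminus A$. By minimality of $n$,
\[
c\sum_{i\notin A}\beta^{|R_i\setminus A|}\le|A^c|-H(Y_{A^c}\mid X_A)\le F(A^c)+|A|\le c\Sigma+|A| .
\]
The terms of \eqref{exp} with $i\in A$ are at most $1$ each, and the claim follows.

\paragraph{Step 2: most groups contain few redundant coordinates.} Put $A_{-1}=\emptyset$. For $k\ge0$, let $A_k$ be maximal under inclusion among the supersets of $A_{k-1}$ with $F(A_k)\ge\kappa^k|A_k|$. The set $A_{k-1}$ itself qualifies, so $A_k$ exists. We have $A_k=[n]$ for large $k$, and $|A_k|\le c\Sigma\kappa^{-k}$. By \eqref{exp},
\[
\sum_iw_i\,\beta^{-|R_i\cap A_k|}\le3\Sigma\kappa^{-k}.
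\]
Call $i$ \emph{good} if $|R_i\cap A_k|\le k+k_0$ for all $k\ge0$. By Markov's inequality, the other indices have total weight at most $\sum_k3\Sigma\kappa^{-k}\beta^{k+k_0}\le\Sigma/2$.

\paragraph{Step 3: the output density on a good group.} Fix a good $i$, and write $R=R_i$ and $S_k=R\cap A_k$. Let $f_S$ be the density of $Y_S$, viewed as a function on $\{0,1\}^R$. Squared Hellinger distance is at most divergence. Using this, then supermodularity, then the maximality of $A_k$, we get
\begin{equation}\label{hel}
\big\|\sqrt{f_{S_{k+1}}}-\sqrt{f_{S_k}}\big\|_2^2\le F(S_{k+1})-F(S_k)\le F(A_k\cup S_{k+1})-F(A_k)\le\kappa^k|S_{k+1}| .
\end{equation}

Order $R$ so that each $S_k$ is an initial segment. Let $J$ consist of $i$ and the elements in positions $j$ with $\lceil\alpha j\rceil>\lceil\alpha(j-1)\rceil$, and let $L=R\setminus J$. Then
\[
|J|\ge\alpha|R|,\qquad|J\cap S_k|\le\alpha|S_k|+2 .
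\]
Write $\E_L$ and $\max_J$ for the average and maximum over the indicated coordinates, and define the norm $\|u\|_*=(\E_L\max_Ju^2)^{1/2}$. If $u$ depends only on the coordinates in $S_k$, then $\|u\|_*^2\le2^{\alpha|S_k|+2}\|u\|_2^2$. Expand $\sqrt{f_R}$ as $\sqrt{f_{S_0}}$ plus the differences in \eqref{hel}. Since $|S_k|\le k+k_0$, the triangle inequality gives $\|\sqrt{f_R}\|_*\le K$. That is,
\begin{equation}\label{flat}
\E_L\max\nolimits_Jf_R\le K^2 .
\end{equation}

\paragraph{Step 4: redundancy of a good coordinate.} Put $\bar f=(f_R+\sigma_if_R)/2$ and $\xi=f_R-\bar f$. Let $\|\cdot\|_J$ be the $L_2$ norm in the coordinates of $J$, with those of $L$ fixed. As $i\in J$, we have $\bar f\le\max_Jf_R$. From $\varphi(x)\ge x^2/2$, Cauchy--Schwarz and \eqref{flat},
\begin{equation}\label{chi}
F(R)-F(R\setminus\{i\})=\frac{\E[\bar f\varphi(\xi/\bar f)]}{\ln2}\ge\frac12\E_L\frac{\|\xi\|_J^2}{\max_Jf_R}\ge\frac{(\E_L\|\xi\|_J)^2}{2K^2}.
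\end{equation}

Let $g$ be the density of $X_R$, and let $T^J$ and $T^L$ apply the noise on $J$ and on $L$. Then $\xi=T^L\zeta$, where $\zeta=\frac12(1-\sigma_i)T^Jg$. The inverse of the noise on coordinate $j$ is $\frac{1+1/\theta}2+\frac{1-1/\theta}2\sigma_j$, whose coefficients have absolute sum $1/\theta$. The triangle inequality therefore gives
\[
\E_L\|\xi\|_J\ge\theta^{|L|}\,\E_L\|\zeta\|_J .
\]
For each $x_L$, the support of $\psi=g(x_L,\cdot)$ has distance at least $3$. Lemma~\ref{four}, with $\theta^2$ in place of $\theta$, shows that
\[
\|\zeta\|_J^2=\tfrac12\ip{\psi}{(1-\sigma_i)T_{\theta^2}\psi}\ge\tfrac12\theta^{|J|+1}(|J|+1)(\E_J\psi)^2 .
\]
Take square roots, average over $x_L$ using $\E g=1$, and substitute in \eqref{chi}. Since $2|L|+|J|\le(2-\alpha)|R|$, we obtain
\begin{equation}\label{loc}
F(R)-F(R\setminus\{i\})\ge\frac{(|J|+1)\,\theta^{2|L|+|J|+1}}{4K^2}\ge2c\,|R|\,w_i .
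\end{equation}

\paragraph{Step 5: summing.} Add the coordinates in a uniformly random order, writing $F([n])$ as a sum of nonnegative increments. With probability $1/|R_i|$, coordinate $i$ comes last in $R_i$. Its increment is then at least $F(R_i)-F(R_i\setminus\{i\})$, by supermodularity. Taking expectations and using \eqref{loc} gives
\[
F([n])\ge2c\sum_{i\text{ good}}w_i\ge c\Sigma,
\]
a contradiction. \qed

\subsection{Achievability and Proof of Theorem \ref{main}}

Let $X$ be uniform on a linear code $\mathcal A$ of length $\Delta$. Its output has density $\sum_{S\in\mathcal A^\perp}\prod_{j\in S}\Theta(y_j)$ relative to $Q^\Delta$, where dual words are identified with their supports. Bounding divergence by $\chi^2$-divergence, we get
\begin{equation}\label{up}
\D_W(X)\ln2\le\sum_{\emptyset\ne S\in\mathcal A^\perp}\eta^{|S|}.
\end{equation}
Choose a random parity-check matrix with $d=\lceil\Delta h(\rho/\Delta)\rceil+2=o(\Delta)$ rows, where $h$ is the binary entropy. The distance is below $\rho$ with probability at most $1/4$. By Hoeffding's inequality, some nonzero combination of rows has weight below $\Delta/2-\sqrt{d\Delta}$ with probability at most $2^de^{-2d}<1/4$. So some code of distance at least $\rho$ makes \eqref{up} at most $2^d\eta^{\Delta/2-\sqrt{d\Delta}}$. By \eqref{ach}, linear codes with disjoint groups have gap at most $\eta^{r/2+o(r)}$.

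For the Hamming and extended Hamming codes, the sum in \eqref{up} is $\Delta\eta^{(\Delta+1)/2}$ and $(2\Delta-2)\eta^{\Delta/2}+\eta^\Delta$ respectively. This gives the upper bounds in (c).

For the lower bounds, Lemma~\ref{comp} reduces each bound on $\D_W$ to the BSC with $\theta=\sqrt\eta$. Proposition~\ref{key} then gives
\[
\gap(W,r,\rho)\ge c\,\eta^{(1-\alpha/2)\Delta}\qquad\text{whenever }0<\alpha\le1\text{ and }\alpha<\frac{2\lambda}{2+\lambda}.
\]
If $\eta<1/4$, take $\alpha=1$. Otherwise let $\alpha$ increase to $2\lambda/(2+\lambda)$. This proves (a) and the last claim of (c).

Finally, put $M=\Delta+1$ and $\tau=\eta^{M/4}$. For $0\le x\le\tau$, the integrand in \eqref{Gamma} is at least $\ln(1+Mx)\ge Mx/(1+M\tau)$. Thus $\Gamma_\Delta(\sqrt\eta)\ge\tau^2/(2+2M\tau)=\Omega(\eta^{\Delta/2})$. The bounds on $\D_W$ proved for Theorem~\ref{bsc}(a) and (b) now give (b) and the rest of (c). \qed

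\section{Conclusion}

For $3\le\rho=o(r)$, the gap to capacity decays with exponent $\lambda/2$ for all codes when $\eta\le1/4$. The same exponent holds for every $\eta\in(0,1)$ if the codes are linear or have subexponential overlap.

For nonlinear codes with exponential overlap and $\eta>1/4$, we have only placed the exponent between $\lambda/2$ and $2\lambda/(2+\lambda)$. We expect the first value to be correct. The loss arises in Step~3, where a maximum is bounded by an $L_2$ norm. It also remains open whether, at Hamming lengths with $\rho=3$, the gap of unrestricted codes on the BSC is exactly $\Gamma_\Delta(1-2p)$.

\end{document}
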